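# Limiting Control Variate Coefficients for Extensible Lattice Rules

Claude

*Autonomous unpublished manuscript*

*Abstract.* The best control variate coefficient for a randomized quasi-Monte Carlo rule changes with the sample size. Hickernell, Lemieux and Owen found its limit for stratified sampling and left open when a limit exists for extensible shifted lattices. We study almost every extensible rank 1 lattice, in any prime base $b$ and any dimension $s\ge2$, for integrands in a mixed Sobolev space. Take one control variate whose highest mixed derivative has a nonzero integral. The best coefficient for $b^m$ points then converges, along a set of $m$ of density one, to a ratio determined at the corners of the cube. The full sequence usually diverges. We give exact formulas for its lower and upper limits, and a necessary and sufficient condition for convergence. For $s\ge3$ these formulas assume that $s$ edge integrals of the control variate are nonzero. For several control variates we prove that the corresponding condition is necessary.

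*Key words and phrases:* Dual lattice, metric Diophantine approximation, quasi-Monte Carlo, variance reduction.

## 1. INTRODUCTION

The quantity to be computed is $I=\int f(x)\,dx$, an integral over $[0,1)^s$. Let $\hat I(g)$ be the average of a function $g$ over $n$ random points, each uniformly distributed. Given functions $h=(h_1,\dots,h_J)^T$ with known integral $\theta$, the control variate estimate

$$\hat I_\beta=\hat I(f-\beta^Th)+\beta^T\theta$$

is unbiased for every $\beta\in\mathbb R^J$. For independent points the best $\beta$ does not depend on $n$. For randomized quasi-Monte Carlo points it does, and one would like to know its limit.

Hickernell, Lemieux and Owen (2005), hereafter HLO, proved in their Lemma 1 that under stratified sampling of $[0,1)$, with Hölder continuous derivatives and a rank condition, the limit is

$$\Big(\int h'h'^T\,dx\Big)^{-1}\int h'f'\,dx. \tag{1}$$

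They gave an analogue for cubical strata and proposed one for scrambled nets. For extensible shifted lattices they left open when a limit exists.

We take up that question for almost every generating vector. The answer differs in form from (1). At most sample sizes, the best coefficient is governed by the corners of the cube. At a sparse but infinite set of sample sizes, it is governed by a single family of parallel edges. These two regimes determine the lower and upper limits of the coefficient exactly, under the conditions of Theorem 1. For example, take $f=(x^1x^2)^3$ and $h=x^1x^2$. For almost every extensible lattice in a prime base, the lower limit is $6/7$ and the upper limit is $1$.

The closest later work on control variates that we know is Hickernell, Jiménez Rugama and Li (2018), who estimate a coefficient within adaptive net and lattice cubature. We know of no earlier answer to the existence question. Averaging over $b$-adic generating vectors was used by Hickernell and Niederreiter (2003) to show that good extensible lattices exist. Subtracting polynomials to match boundary values is a classical way to periodize an integrand (Sloan and Joe, 1994).

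Our proofs use methods from metric number theory: pairwise independence of linear forms (Sprindžuk, 1979), the overlap estimate of Duffin and Schaeffer (1941), and zero–one laws. Small products of linear forms over the reals were studied by Gallagher (1962) and Björklund and Gorodnik (2022). Aistleitner, Borda and Hauke (2022) studied partial quotients with a fixed denominator, which govern two-dimensional lattice rules. Our problem needs information about which dual vectors dominate, along one entire extensible sequence. In particular we must show that a rare short dual vector with a prescribed coordinate has no competitor.

Section 2 describes the lattices and the integrands. Section 3 states the results on $\beta$. Section 4 deduces them from a theorem about the dual lattice, which is proved in Sections 5 and 6. Section 7 has examples, and Section 8 gives conclusions.

### 1.1 Notation

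A point of the cube is $x=(x^1,\dots,x^s)$, and $\partial_j$ is differentiation in $x^j$. We write $e(z)=\exp(2\pi\sqrt{-1}\,z)$, and $\langle z\rangle$ for the distance from $z$ to the nearest integer. Fourier coefficients are $\hat g(k)=\int g(x)e(-k^Tx)\,dx$. For an integer vector $k$ of any length, $r(k)=\prod_j\max(1,|k_j|)$.

Throughout, $b$ is a prime, $n=b^m$ and $d=s-1$. Positive constants $C$ and $c$, and implied constants, may depend on fixed parameters but not on $m$. Estimates are for large $m$.

## 2. EXTENSIBLE LATTICES WITH CONTROL VARIATES

### 2.1 Shifted Lattice Rules

A generating vector $\tau$ has $s$ components, each a unit in the ring $\mathbb Z_b$ of $b$-adic integers. "Almost every $\tau$" refers to Haar measure. That is, the base $b$ digits are independent and uniform, except that the lowest digit of each component is nonzero.

The rule of size $n$ uses the points $i\tau/n+U \bmod 1$ for $0\le i<n$, where $\tau$ is reduced modulo $n$ and $U\sim U[0,1)^s$. Variances are over $U$, with $\tau$ fixed. The dual lattice is

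$$L_m=\{k\in\mathbb Z^s: k^T\tau\equiv0 \bmod n\}.$$

Parseval's identity gives, for real $f,g\in L^2$,

$$\operatorname{Cov}(\hat I(f),\hat I(g))=\sum_{k\in L_m\setminus\{0\}}\operatorname{Re}\big(\hat f(k)\overline{\hat g(k)}\big). \tag{2}$$

We let $\beta_m$ denote a minimizer of $\operatorname{Var}(\hat I_\beta)$.

### 2.2 Corners and Edges

Fix an integer $\alpha\ge1$. Consider the functions $g$ in the Sobolev space $H^\alpha[0,1]$ that satisfy $g^{(i)}(0)=g^{(i)}(1)$ for $0\le i\le\alpha-2$. Let $W_\alpha$ be the $s$-fold Hilbert tensor product of this real space.

The space $W_1$ requires only square integrable mixed first derivatives, with no periodicity. Larger $\alpha$ covers periodic integrands of finite smoothness.

For $g\in W_\alpha$, $1\le j\le s$ and $a\in\mathbb Z$, put

$$\Delta g=\int\Big(\prod_{i=1}^s\partial_i^\alpha\Big) g\,dx,\qquad \Delta_{j,a}g=\int e(-ax^j)\Big(\prod_{i\ne j}\partial_i^\alpha\Big) g\,dx.$$

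When $\alpha=1$, $\Delta g$ is the alternating sum of $g$ over the $2^s$ corners. Likewise $\Delta_{j,a}g$ is the $a$th Fourier coefficient of the alternating sum of $g$ over the edges parallel to axis $j$.

Let $\overline{\mathbb Z}=\mathbb Z\cup\{\infty\}$ be the one-point compactification. In one dimension define

$$T_0g=\int g\,dx,\qquad T_\infty g=(2\pi)^{-\alpha}\int g^{(\alpha)}dx,$$

$$T_kg=(2\pi)^{-\alpha}\int g^{(\alpha)}(x)\big(1-e(-kx)\big)dx\qquad(k\ne0,\infty).$$

Integration by parts gives $T_kg=-(\sqrt{-1}\,k)^\alpha\hat g(k)$ for finite $k\neq0$. For $k\in\overline{\mathbb Z}^s$, let $T_k$ be the tensor product of these functionals.

The $T_k$ are uniformly bounded on $W_\alpha$. For product functions $g$, the map $k\mapsto T_kg$ is continuous by the Riemann–Lebesgue lemma. By density it is continuous for every $g\in W_\alpha$. Also

$$\hat f(k)\overline{\hat g(k)}=r(k)^{-2\alpha}\,T_kf\,\overline{T_kg}\qquad(k\in\mathbb Z^s). \tag{3}$$

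Write $\boldsymbol\infty=(\infty,\dots,\infty)$, and let $\mathbf e_{j,a}$ have coordinate $j$ equal to $a$ and all others equal to $\infty$. Then

$$T_{\boldsymbol\infty}g=(2\pi)^{-\alpha s}\Delta g,\qquad T_{\mathbf e_{j,a}}g=c_a\Delta_{j,a}g, \tag{4}$$

where $|c_a|=(2\pi)^{-\alpha d}\max(1,|a|)^\alpha$.

## 3. LIMITING VALUES OF $\beta$

When $s=1$ the dual lattice is $n\mathbb Z$. For $\alpha=J=1$ and $h(1)\ne h(0)$, equations (2) and (3) give

$$\beta_m\to\frac{f(1)-f(0)}{h(1)-h(0)}.$$

This corrects a remark in Section 6.1 of HLO, where (1) is said to hold for the shifted grid too. For $f=x$ and $h=x^2$, formula (1) gives $3/4$ while the limit is $1$.

From now on $s\ge2$. Let $\mathcal A=\{1,2,\dots\}$ if $s=2$, and $\mathcal A=\{0,1,2,\dots\}$ if $s\ge3$. For one control variate with $\Delta h\ne0$, define the corner and edge coefficients

$$\beta_{\rm cor}=\frac{\Delta f}{\Delta h},\qquad 
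\beta_{j,a}=\frac{\sum_{\ell\ge1}\ell^{-2\alpha d}\operatorname{Re}\big(\Delta_{j,\ell a}f\;\overline{\Delta_{j,\ell a}h}\big)}{\sum_{\ell\ge1}\ell^{-2\alpha d}\,|\Delta_{j,\ell a}h|^2}. \tag{5}$$

By (4) and continuity, the denominator is positive for $a\ge1$, and $\beta_{j,a}\to\beta_{\rm cor}$ as $a\to\infty$. For $a=0$ we have $\beta_{j,0}=\Delta_{j,0}f/\Delta_{j,0}h$, provided that $\Delta_{j,0}h\neq0$.

**THEOREM 1.** *Let $b$ be prime, $s\ge2$, $\alpha\ge1$ and $J=1$. For almost every $\tau$ there is a set $\mathcal M\subset\mathbb N$ of density one such that the following hold for all $f,h\in W_\alpha$ with $\Delta h\ne0$.*

(i) *$\beta_m\to\beta_{\rm cor}$ along $\mathcal M$.*

(ii) *Every $\beta_{j,a}$ with $a\in\mathcal A$ that is defined is a limit point of $(\beta_m)$.*

(iii) *If $s=2$, or if $\Delta_{j,0}h\ne0$ for every $j$, then*

$$\liminf_{m\to\infty}\beta_m=\inf_{j,\,a\in\mathcal A}\beta_{j,a},\qquad\limsup_{m\to\infty}\beta_m=\sup_{j,\,a\in\mathcal A}\beta_{j,a}.$$

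*In this case $\beta_m$ converges if and only if*

$$\operatorname{Re}\big(\Delta_{j,a}(f-\beta_{\rm cor}h)\,\overline{\Delta_{j,a}h}\big)=0\qquad\text{for all } j \text{ and all } a\in\mathcal A. \tag{6}$$

The formulas do not depend on $\tau$ or on $b$. The next theorem allows several control variates. It describes the variance reduction, and shows that convergence is exceptional.

**THEOREM 2.** *For almost every $\tau$, with the same set $\mathcal M$, the following hold for all $J\ge1$ and all $f,h_1,\dots,h_J\in W_\alpha$ with $\Delta h=(\Delta h_1,\dots,\Delta h_J)^T\ne0$.*

(i) *If $\Delta f\ne0$, then for each fixed $\beta$, along $\mathcal M$,*

$$\frac{\operatorname{Var}(\hat I_\beta)}{\operatorname{Var}(\hat I(f))}\to\Big(1-\frac{\beta^T\Delta h}{\Delta f}\Big)^2.$$

(ii) *If $\beta_m\to\beta$, then $g=f-\beta^Th$ satisfies $\Delta g=0$ and*

$$\operatorname{Re}\big(\Delta_{j,a}g\,\overline{\Delta_{j,a}h_i}\big)=0\qquad\text{for all } i,j \text{ and all } a\in\mathcal A.$$

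*For fixed $h$, the functions $f$ for which some $\beta$ satisfies these equations form a closed subspace of infinite codimension in $W_\alpha$.*

## 4. WHERE THE VARIANCE COMES FROM

Let $Z_m=\sum_{k\in L_m\setminus\{0\}}r(k)^{-2\alpha}$. Let $\mu_m$ be the probability measure on $\overline{\mathbb Z}^s$ with mass $r(k)^{-2\alpha}/Z_m$ at each nonzero $k\in L_m$. By (2) and (3),

$$\operatorname{Cov}(\hat I(f),\hat I(g))=Z_m\,[f,g]_{\mu_m},\qquad [f,g]_\mu=\int\operatorname{Re}\big(T_kf\,\overline{T_kg}\big)\,d\mu(k). \tag{7}$$

The form $[f,g]_\mu$ is continuous under weak convergence of $\mu$. Thus we need the limit points of $\mu_m$.

For nonzero $k\in\overline{\mathbb Z}^s$, let $\sigma(k)$ be its number of nonzero coordinates. With $\ell\cdot\infty=\infty$, define

$$\nu_k=\frac1{2\zeta(2\alpha\sigma(k))}\sum_{\ell\in\mathbb Z\setminus\{0\}}|\ell|^{-2\alpha\sigma(k)}\delta_{\ell k}.$$

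The map $k\mapsto\nu_k$ is weakly continuous, and $\nu_{-k}=\nu_k$. A nonzero vector of $L_m$ is *primitive in* $L_m$ if it is not a proper multiple of another vector of $L_m$. Grouping the dual vectors into lines gives

$$\mu_m=\int\nu_k\,d\pi_m(k),\qquad \pi_m\le\zeta(2)\mu_m, \tag{8}$$

where $\pi_m$ gives mass $\mu_m(\mathbb Zk)/2$ to each primitive $k$. Put

$$\mathcal E=\{\boldsymbol\infty\}\cup\{\mathbf e_{j,a}:1\le j\le s,\ a\in\mathcal A\}.$$

**THEOREM 3.** *For almost every $\tau$:*

(i) *$\mu_m\to\delta_{\boldsymbol\infty}$ along a set $\mathcal M$ of density one;*

(ii) *every weak limit point of $(\mu_m)$ is a mixture of the measures $\nu_k$, $k\in\mathcal E$;*

(iii) *every $\nu_k$ with $k\in\mathcal E$ is a weak limit point of $(\mu_m)$.*

PROOF OF THEOREMS 1 AND 2. First let $J=1$. Since $L_m\supset n\mathbb Z^s$ and $T_{\boldsymbol\infty}h\ne0$, we have $[h,h]_{\mu_m}>0$. Hence

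$$\beta_m=[f,h]_{\mu_m}/[h,h]_{\mu_m}.$$

By (4), the ratio $[f,h]_{\nu_k}/[h,h]_{\nu_k}$ equals $\beta_{\rm cor}$ at $k=\boldsymbol\infty$ and $\beta_{j,a}$ at $k=\mathbf e_{j,a}$. Parts (i) and (ii) of Theorem 1 follow.

Under the hypothesis of Theorem 1(iii), $[h,h]_{\nu_k}>0$ for all $k\in\mathcal E$. Every subsequence of $(\mu_m)$ has a weakly convergent subsequence. Along it, by Theorem 3(ii), $\beta_m$ tends to a weighted average of $\beta_{\rm cor}$ and the $\beta_{j,a}$. Together with part (ii) and $\beta_{j,a}\to\beta_{\rm cor}$, this gives the lower and upper limits. Condition (6) makes all the $\beta_{j,a}$ equal to $\beta_{\rm cor}$, so it is sufficient. Its necessity is the case $J=1$ of Theorem 2(ii).

Theorem 2(i) follows from (7) and Theorem 3(i). For (ii), the normal equations give

$$[g,h_i]_{\mu_m}=[(\beta_m-\beta)^Th,h_i]_{\mu_m}\to0.$$

So $[g,h_i]_{\nu_k}=0$ for every $k\in\mathcal E$. The choice $k=\boldsymbol\infty$ gives $\Delta g=0$. When $s\ge3$, the choice $k=\mathbf e_{j,0}$ gives the equation for $a=0$.

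For $a\ge1$, let $\chi(a)=\operatorname{Re}(T_kg\,\overline{T_kh_i})$ at $k=\mathbf e_{j,a}$. Then $\chi$ is bounded, and $\sum_{\ell\ge1}\ell^{-2\alpha s}\chi(\ell a)=0$ for all $a\ge1$. It follows that $\sup|\chi|\le(\zeta(4)-1)\sup|\chi|$, so $\chi=0$.

Finally, choose $i$ with $\Delta h_i\ne0$. Then $\Delta_{1,a}h_i\ne0$ for all large $a$, and the corresponding equations are linearly independent. To see this, test them on trigonometric polynomials in $x^1$ multiplied by $\prod_{j\ge2}B_\alpha(x^j)$, where $B_\alpha$ is the Bernoulli polynomial. The solutions $g$ therefore form a closed subspace of infinite codimension. Adding the span of the $h_i$ preserves both properties. □

## 5. SHORT DUAL VECTORS

Multiplying $\tau$ by a unit leaves $L_m$ unchanged. We may therefore take $\tau=(\xi,-1)$, so that

$$k=(q,k_s)\in L_m\quad\Longleftrightarrow\quad q^T\xi\equiv k_s \bmod n.$$

Let $P_0$ make $\xi$ uniform on $\mathbb Z_b^d$. The law $P$ of interest is $P_0$ conditioned on all components being units, so $P\le CP_0$. With $\gamma=\gcd(q,n)$,

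$$P_0(k\in L_m)=\frac\gamma n\,1_{\gamma\mid k_s}\le\frac{\gcd(k,n)}n. \tag{9}$$

Let $\xi_m\in\{0,\dots,n-1\}^d$ be the residue of $\xi$ modulo $n$. Take one independent $V\sim U[0,1)^d$ and put $z_m=(\xi_m+V)/n$. Under $P_0$, each $z_m$ is uniform on the torus, and $b^iz_{m+i}\equiv z_m \bmod 1$. If integer vectors $q,q'$ are linearly independent, then $q^Tz_m$ and $q'^Tz_m$ are independent and uniform modulo 1.

We fix $\delta=1/(24s^2)$.

### 5.1 First Moments

For $A\subset\mathbb Z^s$, let $S(A)=\sum_{k\in A\setminus\{0\}}r(k)^{-2}$. Since $\alpha\ge1$,

$$\mu_m(A)\le S(L_m\cap A)^\alpha/Z_m. \tag{10}$$

Let $\Lambda_i(K)$ be the set of nonzero $k$ with at least $i$ coordinates in $[-K,K]$. Call $k$ *proper* if it has at least two nonzero coordinates.

**LEMMA 1.** *Fix $K$, $c>0$ and $0\le i\le d$. For $1\le y\le n$,*

$$\sum_{k\in\Lambda_i(K),\ k\text{ proper}}\min\Big(1,\frac{y^2}{r(k)^2}\Big)P_0(k\in L_m)\le\frac{Cym^{d-i}}n, \tag{11}$$

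$$P\big(S(L_m\cap\Lambda_i(K))\ge y^{-2}\big)\le\frac{Cym^{d-i}}n. \tag{12}$$

*Moreover, under $P$, the mean of $S(\{k\in L_m:r(k)\ge cn\})$ is $O(m^d/n^2)$.*

PROOF. For $R\ge1$, there are $O(R(1+\log R)^{d-i})$ vectors in $\Lambda_i(K)$ with $r(k)\le R$. If $k=b^lk'$ is proper, then $r(k)\ge b^{2l}r(k')$. By (9), the expected number of proper dual vectors among them is at most

$$\frac Cn\sum_{l\ge0}b^l\,\frac R{b^{2l}}(1+\log R)^{d-i}\le\frac{CR(1+\log R)^{d-i}}n.$$

Under $P$, a nonzero improper vector is dual only if $n$ divides its nonzero coordinate. At most $2sR/n$ such vectors have $r(k)\le R$.

Summing over dyadic ranges of $R$ gives (11), its analogue under $P$ for all vectors, and the last assertion. If $S(A)\ge y^{-2}$, then $\sum_{k\in A}\min(1,y^2/r(k)^2)\ge1$. Markov's inequality now gives (12). □

### 5.2 A Lower Bound for $Z_m$

A direct second moment bound gives a failure probability that is not summable at the threshold we need. For $s\ge3$ we therefore use two separated scales, whose failure probabilities essentially multiply.

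**LEMMA 2.** *Let $\kappa=1/(4\alpha)$. Almost surely, $Z_m\ge(m^{d-1+\kappa}/n)^{2\alpha}$ for all large $m$. If $s=2$, then $Z_m\ge mn^{-2\alpha}$ for every $\tau$ and $m$.*

PROOF. Let $s=2$. For each integer $0\le i\le\log_2n$, Minkowski's theorem gives a nonzero dual vector with $|k_1|\le2^i$ and $|k_2|\le n2^{-i}$. Such a vector serves at most $1+\log_2(n/r(k))\le(n/r(k))^{2\alpha}$ values of $i$. Hence $n^{2\alpha}Z_m\ge\log_2n\ge m$.

Now let $d\ge2$ and work under $P_0$. Put

$$\varepsilon=m^{-d+2/3},\qquad Q_2=n^\delta,\qquad Q_1=Q_2^{1/(24d)}.$$

For an integer vector $q$, let $\psi_q=\varepsilon/r(q)$ and $u_q(z)=(1-\langle q^Tz\rangle/\psi_q)_+$. This function has mean $\psi_q$. Let $N_i$ be the sum of $u_q(z_m)$ over $q\in[Q_i,Q_i^2]^d$ with $\gcd(q)=1$, and let $M_i$ be its mean.

Then $M_i\asymp\varepsilon(\log Q_i)^d\asymp m^{2/3}$. Indeed, the vectors divisible by a prime $p$ contribute at most $p^{-d}(1+\log Q_i)^d$ to $\sum1/r(q)$, and $\sum_pp^{-2}<1/2$.

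The terms of $N_1$ are pairwise independent. So $\Phi=(1-N_1)_+$ satisfies

$$E\Phi\le P_0(N_1<1)\le C/M_1.$$

As a function of $z$, $\Phi$ has Lipschitz constant at most $\sqrt d\,Q_1^{4d+2}/\varepsilon\le Q_2^{1/4}$. With $v_q=u_q-\psi_q$,

$$M_2^2\,P_0(N_1=N_2=0)\le E\big[\Phi\,(N_2-M_2)^2\big]=\sum_{q,q'}E[\Phi v_qv_{q'}], \tag{13}$$

where $q,q'$ range over the second scale.

We estimate each term by replacing $z$ with $z+tw$ and averaging over $0\le t\le1$. For $q=q'$, take $w=q/\|q\|_2^2$. This gives

$$E[\Phi v_q^2]\le(E\Phi+Q_2^{-3/4})\psi_q.$$

For $q\ne q'$, choose $w$ with $q^Tw=1$, $q'^Tw=0$ and $\|w\|_2=1/\operatorname{dist}(q,\mathbb Rq')$. The translation fixes $v_{q'}$ and averages $v_q$ to zero. Therefore

$$|E[\Phi v_qv_{q'}]|\le4\psi_q\psi_{q'}\min\big(1,\ Q_2^{1/4}/\operatorname{dist}(q,\mathbb Rq')\big).$$

Pairs at distance at least $Q_2^{1/2}$ contribute $O(M_2^2Q_2^{-1/4})$. For the other pairs, fix $q'$ and let $j$ index its largest coordinate. Given $q_j$, each other coordinate of $q$ has $O(Q_2^{1/2})$ possible values, all at least $Q_2$. The sum of $\psi_q$ over these $q$ is thus $O(mQ_2^{-1/2})$. Now (13) gives

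$$P_0(N_1=N_2=0)\le\frac C{M_1M_2}+O(n^{-c})=O(m^{-4/3}).$$

By the Borel–Cantelli lemma, for all large $m$ some $q$ in one of the two scales has $\langle q^Tz_m\rangle\le\psi_q$. The least absolute residue $k_s$ of $q^T\xi$ then satisfies $|k_s|\le n\psi_q+dQ_2^2\le2n\psi_q$. Also $n\psi_q\ge1$. So $k=(q,k_s)\in L_m$ has

$$r(k)\le2n\varepsilon=2nm^{-(d-1)-1/3}.$$

Since $\kappa<1/3$, the result follows. □

### 5.3 Proof of Theorem 3(i) and (ii)

Take $y=nm^{-(d-1)-\kappa/2}$. By (10) and Lemma 2, for large $m$ the inequality $S(L_m\cap\Lambda_i(K))<y^{-2}$ implies $\mu_m(\Lambda_i(K))\le m^{-1/4}$.

For $i=1$, this inequality fails with probability $O(m^{-\kappa/2})$, by (12). Hence $\sum1/m$, taken over the failures, is almost surely finite. The failures have density zero by Kronecker's lemma. A diagonal argument over $K=1,2,\dots$ gives one set $\mathcal M$ of density one along which $\mu_m(\Lambda_1(K))\to0$ for every $K$. This proves (i).

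For $i=2$ and $s\ge3$, the failure probability is $O(m^{-1-\kappa/2})$, which is summable. Thus, almost surely,

$$\mu_m(\Lambda_2(K))\to0\qquad\text{for every }K. \tag{14}$$

For $s=2$, (14) also holds. The set $\Lambda_2(K)$ is finite, the lattices $L_m$ decrease, and $P(k\in L_m)\to0$ for each $k\neq0$. In addition, when $s=2$ the dual vectors with a zero coordinate have total mass $O(n^{-2\alpha}/Z_m)=O(1/m)$.

By (8), these statements also hold for $\pi_m$. The sets involved extend to sets that are both open and closed in $\overline{\mathbb Z}^s$. Every limit point of $\pi_m$ is therefore supported on $\mathcal E\cup(-\mathcal E)$. Passing to the limit in (8) proves (ii). □

## 6. EXCEPTIONAL SAMPLE SIZES

It remains to produce the edge limits. By symmetry it suffices to treat $j=1$. Fix $a\in\mathcal A$ and let

$$\mathcal Q_m=\{q\in\mathbb Z^d:\ q_1=a,\ \ 1\le q_j\le n^\delta\text{ and }b\nmid q_j\text{ for }2\le j\le d\}.$$

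For $d=1$ this set is $\{a\}$. In this section we put

$$\psi_{m,q}=\frac1{r(q)\,m^d\log m},\qquad\text{so that}\qquad\sum_{q\in\mathcal Q_m}\psi_{m,q}\asymp\frac1{m\log m}. \tag{15}$$

An *edge vector* is a vector $k=(q,k_s)\in L_m$ with $q\in\mathcal Q_m$ and $|k_s|\le2n\psi_{m,q}$. It satisfies

$$r(k)\le\frac{2n}{m^d\log m}. \tag{16}$$

The series $\sum 1/(m\log m)$ diverges, which will give infinitely many edge vectors. An edge vector together with a competitor will have probability $O(m^{-1}(\log m)^{-5/3})$, which is summable.

### 6.1 Edge Vectors Occur Infinitely Often

**LEMMA 3.** *Almost surely, for infinitely many $m$, there is an edge vector that is primitive in $L_m$.*

PROOF. Work under $P_0$. For $q\in\mathcal Q_m$ put $\rho=\gcd(q)$. Let $A_{m,q}$ be the event that $|q^Tz_m-l|\le\psi_{m,q}$ for some integer $l$ coprime to $\rho$. Its probability is $2\psi_{m,q}\varphi(\rho)/\rho$, where $\varphi$ is Euler's function.

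If $d\ge2$, then $\varphi(\rho)/\rho\ge\varphi(q_2)/q_2$, and $\sum_{t\le Q,\,b\nmid t}\varphi(t)/t^2\asymp\log Q$. If $d=1$, then $\rho=a$ is fixed. In both cases,

$$\sum_{q\in\mathcal Q_m}P_0(A_{m,q})\asymp\frac1{m\log m}. \tag{17}$$

Let $m'=m+i$ with $i\ge0$, and write $\psi=\psi_{m,q}$ and $\psi'=\psi_{m',q'}$. We claim that

$$P_0(A_{m,q}\cap A_{m',q'})\le8\psi\psi'+2\psi b^{-i}1_{q=q'}. \tag{18}$$

The event $A_{m,q}$ depends only on $b^i(q/\rho)^Tz_{m'} \bmod 1$. If $q$ and $q'$ are not parallel, the two events are independent, and (18) holds.

If they are parallel, both events depend on the uniform variable $(q/\rho)^Tz_{m'} \bmod 1$. The first is a union of arcs of radius $\eta=\psi/u$, centered at fractions $l/u$, where $u=\rho b^i$ and $\gcd(l,\rho)=1$. The second is a union of arcs of radius $\eta'=\psi'/u'$, centered at reduced fractions with denominator $u'=\gcd(q')$.

The difference $lu'-l'u \bmod uu'$ takes each multiple of $\gcd(u,u')$ at most $\gcd(u,u')$ times. So at most $2uu'(\eta+\eta')$ pairs of arcs with distinct centers meet. Each such overlap has length at most $2\min(\eta,\eta')$, for a total of at most $8\psi\psi'$.

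If $q\ne q'$ are parallel, then $a=0$, and $\rho,u'$ are distinct and coprime to $b$. The centers cannot coincide, because the parts of their reduced denominators coprime to $b$ are $\rho$ and $u'$. If $q=q'$, at most $\rho$ centers coincide, and each contributes at most $2\eta$. This proves (18).

For events with divergent total probability, Kochen and Stone (1964) proved that

$$P(A_i\text{ infinitely often})\ge\limsup_N\frac{(\sum_{i\le N}P(A_i))^2}{\sum_{i,j\le N}P(A_i\cap A_j)}.$$

By (15), (17) and (18), infinitely many $A_{m,q}$ occur with positive probability. Thus $P_0(\Theta\le1)>0$, where

$$\Theta=\liminf_{m\to\infty}\ \min_{q\in\mathcal Q_m,\ \gcd(q,l)=1}\frac{|q^Tz_m-l|}{\psi_{m,q}}.$$

Changing $V$, or finitely many digits of $\xi$, moves $z_m$ by $O(1/n)$. This changes the minimum by $O(n^{s\delta-1}m^{d+1})=o(1)$. Kolmogorov's zero–one law gives $\Theta\le1$ almost surely.

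Replacing $z_m$ by $\xi_m/n$ also changes the minimum by $o(1)$. So for infinitely many $m$, the vector $k=(q,\,q^T\xi_m-ln)$ is an edge vector for some $q,l$ with $\gcd(q,l)=1$. The map $(q,l)\mapsto k$ is an isomorphism from $\mathbb Z^s$ onto $L_m$, so $k$ is primitive in $L_m$. □

### 6.2 A Count for Two Dimensions

When $s=2$, the next lemma replaces an independence argument. We use three classical facts.

* The Erdős–Turán inequality (Kuipers and Niederreiter, 1974, Chapter 2): for points $x_1,\dots,x_N$ on the circle and $H\ge1$, the number in an arc differs from $N$ times its length by $O\big(N/H+\sum_{1\le t\le H}t^{-1}|\sum_ie(tx_i)|\big)$.
* A positive integer $N$ has $O_\epsilon(N^\epsilon)$ divisors.
* Weil's bound, after completion (Iwaniec and Kowalski, 2004, Chapters 11 and 12): for an interval $\mathcal I$ of length at most $N$, with $\bar\lambda$ the inverse of $\lambda$ modulo $N$,

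$$\sum_{\lambda\in\mathcal I,\ \gcd(\lambda,N)=1}e(A\bar\lambda/N)=O_\epsilon\big(N^{1/2+\epsilon}\gcd(A,N)^{1/2}\big). \tag{19}$$

**LEMMA 4.** *Fix $a\ge1$. Let $0<\psi<1/4$, and let $X,Y$ be positive integers with $XY<n$ and $X\ge1/(8\psi)$. The number of integer triples $(\xi,\lambda,\omega)$ with*

$$0\le\xi<n,\quad X\le\lambda<2X,\quad Y\le|\omega|<2Y,\quad\lambda\xi\equiv\omega \bmod n,\quad\langle a\xi/n\rangle\le2\psi$$

*is $O(\psi XY+n^{0.99})$.*

PROOF. The last condition places $\xi/n$ in a union of $a$ arcs of total length $4\psi$.

Suppose that $X\le Y$, and fix $\lambda$. Then $\xi/n$ is within $2Y/(\lambda n)\le2/\lambda$ of a multiple of $1/\lambda$. Only $O(1+\psi\lambda)=O(\psi\lambda)$ multiples are that close to the arcs. Each yields at most $4Y/\lambda+1=O(Y/\lambda)$ pairs $(\xi,\omega)$. Summing over $\lambda$ gives $O(\psi XY)$.

Suppose that $X>Y$, and consider the triples that satisfy all conditions but the last. With $\gamma=\gcd(\lambda,n)$, each $\lambda$ admits at most $4Y/\gamma$ values of $\omega$, and each of those admits $\gamma$ values of $\xi$. So there are at most $4XY$ triples.

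Apply the Erdős–Turán inequality with $H=n^{0.01}$. It suffices to show that the sum $E_t$ of $e(t\xi/n)$ over these triples is $O(n^{0.9})$ for $1\le t\le H$. The sum over the $\gamma$ values of $\xi$ vanishes unless $\gamma\mid t$. Using primes to denote division by $\gamma$,

$$E_t=\sum_{\gamma\mid\gcd(t,n)}\gamma\sum_{\substack{X/\gamma\le\lambda'<2X/\gamma\\ b\nmid\lambda'}}\ \sum_{Y/\gamma\le|\omega'|<2Y/\gamma}e\big(t'\omega'\overline{\lambda'}/n'\big).$$

Here $\sum\gamma\le2H$, so it suffices to bound each inner double sum by $O(n^{0.89})$.

If $Y\le n^{1/4}$, apply (19) for each $\omega'$, using $|t'\omega'|\le2HY$. The double sum is $O(Y^{3/2}H^{1/2}n^{1/2+\epsilon})=O(n^{0.88+\epsilon})$.

If $Y>n^{1/4}$, then $Y<X<n^{3/4}$. Let $\ell\ne0$ be the least absolute residue of $t'\overline{\lambda'}$ modulo $n'$. The sum over $\omega'$ is $O(\min(Y,n'/|\ell|))$. When $R\le|\ell|<2R$, the product $\ell\lambda'$ is a nonzero integer, congruent to $t'$ modulo $n'$, of absolute value below $4RX$. By the divisor bound there are $O((RX/n'+1)n^\epsilon)$ such $\lambda'$. They contribute $O((X+Y)n^\epsilon)$. Summing over dyadic $R$ gives $O(n^{3/4+2\epsilon})$. □

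### 6.3 Edge Vectors Are Isolated

For an edge vector $k$, call $k'\in L_m$ a *competitor* if $k'\notin\mathbb Rk$ when $a\ge1$, or if $k'_1\ne0$ when $a=0$. Put

$$y=\frac n{m^d(\log m)^{2/3}}.$$

**LEMMA 5.** *Almost surely, for all large $m$, the set of competitors of every edge vector has $S\le2y^{-2}$.*

PROOF. Let $\bar a=\max(1,a)$. By Lemma 1, the dual vectors with $r(k')\ge n/(2\bar a)$ have $S>y^{-2}$ with probability

$$O(y^2m^d/n^2)=O\big(m^{-d}(\log m)^{-4/3}\big).$$

This is summable. Under $P$, all the remaining nonzero dual vectors are proper.

From here on, $k'=(q',k'_s)$ ranges over proper vectors with $r(k')<n/(2\bar a)$, and $w(k')=\min(1,y^2/r(k')^2)$. Fix $q\in\mathcal Q_m$ and write $\psi=\psi_{m,q}$. Let $B_q$ be the event $\langle q^T\xi_m/n\rangle\le2\psi$, on which there is a unique edge vector $k=(q,k_s)$. We will prove, uniformly in $q$, that

$$\sum_{k'}w(k')\,P_0(B_q,\ k'\text{ is a competitor of }k)\le\frac{C\psi}{(\log m)^{2/3}}. \tag{20}$$

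This suffices. By (15), the sum of (20) over $q$ is $O(m^{-1}(\log m)^{-5/3})$. Markov's inequality and the Borel–Cantelli lemma then show that, eventually, these competitors have $\sum w(k')<1$ for every edge vector. Hence they have $S<y^{-2}$.

To prove (20), note that $\psi\ge2n^{-d\delta}$ for large $m$. Let $D$ be the greatest common divisor of $n$ and all the minors $q_iq'_j-q_jq'_i$. For $d=1$, set $D=n$. We split the sum into four cases.

*Case 1: $D\le n\psi$.* Adding $q'_j$ to $\xi_i$ and subtracting $q'_i$ from $\xi_j$, where the subscripts here denote coordinates of $\xi$, preserves $P_0$ and $q'^T\xi$. It changes $q^T\xi$ by the corresponding minor. Given $k'\in L_m$, the law of $q^T\xi \bmod n$ is therefore invariant under addition of $D$. The conditional probability of $B_q$ is at most $4\psi+D/n\le5\psi$. By (11), this case contributes at most

$$C\psi ym^d/n=C\psi(\log m)^{-2/3}.$$

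*Case 2: $D>n\psi$, and $q'$ is not parallel to $q$.* A nonzero minor has absolute value at least $D$, and the entries of $q$ are at most $n^\delta$. So $|q'_i|>n^{1-s\delta}$ for some $i$. If $a=0$, the minor $-q_2q'_1$ is nonzero, and we take $i=1$. In either case there is an index $j\ne i$ with $q_j\ne0$.

All other coordinates of $k'$ have absolute value at most $n^{s\delta}$. Let $D_0$ be the least power of $b$ exceeding $n\psi$. Given those coordinates, the congruence $q_jq'_i\equiv q_iq'_j \bmod D_0$ leaves $O(n^{1+\delta}/D_0)=O(n^{s\delta})$ choices of $q'_i$. There are thus $O(n^{s^2\delta})$ such vectors $k'$. Each is proper, so $\gcd(k',n)\le n^{s\delta}$. By (9), this case contributes $O(n^{(s^2+s)\delta-1})$, which is negligible in (20).

In the remaining cases $q'$ is parallel to $q$, and a competitor is possible only if $a\ge1$. Write $q'=\lambda q/\rho$, where $\rho=\gcd(q)$ divides $a$ and $\lambda$ is a nonzero integer. The vector $\rho k'-\lambda k$ is a nonzero dual vector supported on the last coordinate. Hence $|\rho k'_s-\lambda k_s|\ge n$. Since $\rho|k'_s|<n/2$ and $|k_s|\le2n\psi$, we obtain

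$$|\lambda|>\frac1{4\psi}. \tag{21}$$

*Case 3: $q'$ is parallel to $q$, and $d\ge2$.* Here $r(q')\ge\lambda^2$ and $\gcd(q',n)=\gamma=\gcd(\lambda,n)$. We discard the event $B_q$ and use (9). For fixed $\lambda$, the terms with $k'_s\ne0$ sum to at most

$$\frac\gamma n\sum_{l\ne0}\min\Big(1,\frac{y^2}{\lambda^4\gamma^2l^2}\Big)\le\frac{Cy}{n\lambda^2}.$$

Summing over (21) gives $O(\psi y/n)$. The terms with $k'_s=0$ have $\lambda^2<n$, and they contribute at most $\sum_{0<|\lambda|<\sqrt n}\gcd(\lambda,n)/n=O(mn^{-1/2})$. Both bounds are small enough for (20).

*Case 4: $d=1$.* Now $k'=(\lambda,\omega)$ with $\omega\ne0$, and by symmetry we may take $\lambda>0$. Cover the possible $k'$ by $O(m^2)$ boxes as in Lemma 4, with $X$ and $Y$ powers of 2. Condition (21) gives $X\ge1/(8\psi)$. Each value of $XY$ occurs $O(m)$ times. The contribution is at most

$$\frac Cn\sum_{X,Y}\min\Big(1,\frac{y^2}{X^2Y^2}\Big)\big(\psi XY+n^{0.99}\big)\le\frac{C\psi ym}n+Cm^2n^{-0.01}.$$

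Here $\psi=1/(am\log m)$, so this is $O(\psi(\log m)^{-2/3})$. The proof of (20) is complete. □

### 6.4 Proof of Theorem 3(iii)

The case $k=\boldsymbol\infty$ follows from part (i). For $\mathbf e_{1,a}$, take the subsequence and the primitive edge vectors $k$ from Lemma 3. We have $Z_m\ge r(k)^{-2\alpha}$. By (10), (16) and Lemma 5, the competitors have $\mu_m$-mass at most

$$\big(2r(k)^2/y^2\big)^\alpha=O\big((\log m)^{-2\alpha/3}\big)\to0.$$

If $a=0$, the mass concentrates on vectors with first coordinate zero. By (14), $\mu_m\to\delta_{\mathbf e_{1,0}}=\nu_{\mathbf e_{1,0}}$.

If $a\ge1$, primitivity gives $L_m\cap\mathbb Rk=\mathbb Zk$, so $\pi_m(\{k,-k\})\to1$. Since $k_1=a$, (8) and (14) force every other coordinate of $k$ to tend to infinity. Thus $k\to\mathbf e_{1,a}$, and $\mu_m\to\nu_{\mathbf e_{1,a}}$ by (8).

There are only countably many pairs $(j,a)$, so one null set serves for all of them. □

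## 7. SMALL EXAMPLES

### 7.1 Polynomial Integrands

Take $\alpha=1$, $h(x)=\prod_jx^j$ and $f(x)=\prod_j(x^j)^p$, with $p=2$ or $3$. Then $\beta_{\rm cor}=1$. The alternating edge sums of $h$ and $f$ are $x$ and $x^p$, so $\beta_{j,0}=2/(p+1)$.

In terms of Bernoulli polynomials,

$$x^2=B_2+B_1+\tfrac13,\qquad x^3=B_3+\tfrac32B_2+B_1+\tfrac14,$$

and $\hat B_i(a)=-i!/(2\pi\sqrt{-1}\,a)^i$ for $a\ne0$. For $a\ge1$, formula (5) gives $\beta_{j,a}=1$ when $p=2$, and

$$\beta_{j,a}=1-\frac{3\,\zeta(2s+2)}{2\pi^2a^2\,\zeta(2s)}$$

when $p=3$. Table 1 lists the limits that follow from Theorem 1.

TABLE 1. *Lower and upper limits of $\beta_m$ for almost every $\tau$*

| $p$ | Dimension | $\liminf\beta_m$ | $\limsup\beta_m$ |
|---|---|---|---|
| 2 | $s=2$ | $1$ | $1$ |
| 2 | $s\ge3$ | $2/3$ | $1$ |
| 3 | $s=2$ | $6/7$ | $1$ |
| 3 | $s\ge3$ | $1/2$ | $1$ |

### 7.2 Lattices That Always Have a Limit

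The exceptional set of generating vectors cannot be dropped from Theorem 1.

**PROPOSITION 1.** *Let $s=2$ and $J=1$, and fix a prime $b$ and $\alpha\ge1$. There is a $\tau$ such that $\beta_m\to\beta_{\rm cor}$ for all $f,h\in W_\alpha$ with $\Delta h\neq0$.*

PROOF. We construct $\tau=(1,\eta)$ in blocks of digits. Start with a large $m_1$ and with $\eta\equiv1 \bmod b^{m_1}$. Put $\ell_i=\lfloor(\log_bm_i)/(5\alpha)\rfloor$ and $m_{i+1}=m_i+\ell_i$.

Fix the first $m_i$ digits of $\eta$, and let $b\nmid a$. The next $\ell_i$ digits of $\eta$ correspond bijectively to the next $\ell_i$ digits of $a\eta$, and also to those of $a\eta^{-1}$. Exclude each choice that makes either of these blocks all $0$ or all $b-1$ for some such $a$ with $1\le a<b^{\ell_i}/4$. Fewer than $b^{\ell_i}$ choices are excluded, so the construction can continue.

For large $m$, the top $2\lfloor(\log_bm)/(5\alpha)\rfloor$ of the first $m$ digits contain a whole block. Hence, for each fixed $a\ne0$, the least absolute residues of $a\eta$ and $a\eta^{-1}$ modulo $n$ have size at least $cnm^{-2/(5\alpha)}$. Factors of $b$ in $a$ only shift the digits.

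The dual vectors with a coordinate equal to $a$ therefore contribute $O(m^{4/5}n^{-2\alpha})$ to $Z_m$. Those with a zero coordinate contribute $O(n^{-2\alpha})$. Since $Z_m\ge mn^{-2\alpha}$, we get $\mu_m\to\delta_{\boldsymbol\infty}$, and (7) gives the result. □

## 8. CONCLUSIONS

Under stratification, the limiting coefficient is a regression of derivatives over the whole domain. For almost every extensible lattice and one control variate with $\Delta h\ne0$, the role of that limit is played by $\Delta f/\Delta h$. When $\alpha=1$, this ratio can be computed from the $2^s$ corners, with no replication. If $\Delta f\ne0$, it reduces the variance by a factor tending to infinity along a set of $m$ of density one. Any other fixed coefficient leaves a positive fraction of the variance. Even so, the best coefficient converges along all $m$ only for special integrands, because single edge frequencies dominate infinitely often.

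These results are asymptotic, and the gaps that drive them are only powers of $\log n$ or $\log\log n$. We make no claim about practical sample sizes, or about any particular generating vector found by computer search.

Several cases remain open. We have not treated composite bases or control variates with $\Delta h=0$. For $s\ge3$, the exact lower and upper limits require $\Delta_{j,0}h\neq0$. For $J\ge2$, we have proved that the edge condition is necessary for convergence, but not that it is sufficient.
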